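\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Hb}{\mathbf H}
\newcommand{\wb}{\mathbf w}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\xb}{\mathbf x}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EB}{\mathrm{EffectiveBias}}
\newcommand{\EV}{\mathrm{EffectiveVar}}

\title{Matching Upper and Lower Risk Bounds of Accelerated SGD\\ for Overparameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

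\begin{document}
\maketitle

\begin{abstract}
Li, Deng, Wu, Zhou and Gu gave an instance-dependent upper bound on the excess risk of tail-averaged accelerated SGD (ASGD) in overparameterized linear regression. We sharpen this bound and prove a matching lower bound. The new upper bound holds for every spectrum, burn-in length and averaging window, including the last iterate, under a weaker stability condition. Up to an absolute constant it is never larger than the earlier bound, and it can be polynomially or exponentially smaller. The lower bound has the same form, up to constant factors and a constant rescaling of the burn-in inside the exponentials. It holds at each individual burn-in and window once both exceed the memory of the momentum (the burn-in by a logarithmic factor). For all other burn-ins and windows it holds on average over comparable lengths. Neither the rescaling nor the averaging can be dropped in general. As an application, we locate the eigenvalue at which ASGD overtakes SGD on noiseless power-law problems. It is smaller, by an unbounded factor, than the decay rates of the bias suggest.
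\end{abstract}

\section{Introduction}

Momentum \citep{polyak1964,nesterov1983} speeds up gradient methods in directions of low curvature, but with stochastic gradients it also accumulates noise. Least squares is a natural model in which to weigh the two effects. \citet{jain2018} showed that a suitably parameterized ASGD accelerates in the strongly convex case. \citet{li2023} extended the analysis to the overparameterized regime, with a dimension-free upper bound that depends on the whole spectrum of the data covariance.

An upper bound alone does not determine the risk, and two upper bounds cannot rank two algorithms. For SGD, lower bounds are available \citep{zou2021,zhao2026}. Their proofs use the positivity of the powers $(1-\delta\lambda)^t$. With momentum, these powers are replaced by damped oscillations that change sign and can resonate with the averaging window. To our knowledge, no matching instance-dependent bounds have been proved for ASGD.

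\paragraph{Contributions.}
\begin{itemize}
\item We prove an upper bound (Theorem~\ref{thm:upper}) that implies the main theorem of \citet{li2023} up to an absolute constant. Its label-noise term stays bounded as the burn-in grows, and all of its initialization terms decay. It requires neither their relations among the hyperparameters nor their lower bound on the window.
\item We prove a lower bound of the same form (Theorem~\ref{thm:lower}), for arbitrary spectra and initializations and across all damping regimes.
\item We compare the actual risks of ASGD and SGD (Theorem~\ref{thm:compare}). This confirms, up to a constant, that ASGD has the larger variance error. It also reveals a band of eigen-directions in which the effective bias of ASGD decays faster, yet its noiseless risk is larger by an unbounded factor.
\end{itemize}

\noindent\textbf{Notation.} We write $\|\ub\|_\Hb^2=\ub^\top\Hb\ub$, $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. The letters $C\ge1$ and $\theta\in(0,1]$ denote absolute constants that may change from line to line. Sequences are convolved by $(x*y)_t=\sum_{k=0}^tx_ky_{t-k}$.

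\section{Related Work}

For tail-averaged SGD, \citet{zou2021} proved upper and lower bounds that differ in their dependence on the initialization. \citet{zhao2026} closed this gap under a spectral feedback condition. They identified three sources of variance, one of which is the transfer of initial error into slow directions during the burn-in. Our bounds have the same three-part structure. In the special case of SGD, their result has exact exponential rates when its condition holds, whereas ours rescales the rates. Our subject is the case with momentum, which they do not treat.

For ASGD, \citet{jain2018} and \citet{varre2022} studied finite-dimensional problems, and \citet{li2023} is the closest work to ours. Under power-law conditions, \citet{zhang2024} and \citet{wan2026} obtained rates for momentum methods together with minimax-type lower bounds, and \citet{ferbach2025} and \citet{wang2026} derived scaling laws. \citet{morwani2026} gave lower bounds on contraction rates. These results do not determine the finite-time risk of a general instance.

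Renewal (Volterra) equations for the loss of stochastic momentum methods, and the role of the kernel mass in stability, are well established \citep{paquette2021,velikanov2022,wang2026}. The infinite-horizon version of our quantity $\Lambda$ is the noise amplification used by \citet{wan2026}. For power laws, such equations are controlled by Kesten-type estimates \citep{paquette2024}. We use instead the classical exponential tilting of renewal theory, with a separate tilt for each mode.

\section{Preliminaries}

\subsection{Linear Regression and ASGD}

Let $L(\wb)=\frac12\EE(y-\langle\wb,\xb\rangle)^2$, where $\xb$ takes values in a separable Hilbert space. Write $\Hb=\EE[\xb\xb^\top]=\sum_i\lambda_i\vb_i\vb_i^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$. Step $t$ uses a fresh sample and the gradient $\hat\nabla L(\ub)=(\langle\ub,\xb_t\rangle-y_t)\xb_t$. Starting from $\ub_0=\wb_0$, ASGD iterates
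\begin{equation}\label{eq:asgd}
\wb_t=\ub_{t-1}-\delta\hat\nabla L(\ub_{t-1}),\qquad
\ub_t=\ub_{t-1}+c(\ub_{t-1}-\wb_{t-1})-q\hat\nabla L(\ub_{t-1}).
\end{equation}
The three-sequence scheme of \citet{li2023}, with parameters $(\alpha,\beta,\gamma,\delta)$, is \eqref{eq:asgd} with $c=\alpha(1-\beta)$ and $q=\alpha\delta+(1-\alpha)\gamma$. The choices $q=\delta$, $\delta=0$ and $q=(1+c)\delta$ give SGD, heavy ball and Nesterov's method. Throughout we assume
\begin{equation}\label{eq:range}
0\le c<1,\qquad 0\le\delta\le q,\qquad \delta\lambda_1\le1/2,\qquad 0<q\lambda_1\le1.
\end{equation}
The output is $\overline\wb=N^{-1}\sum_{t=s}^{s+N-1}\wb_t$, with burn-in $s\ge0$ and window $N\ge1$. Set
\[
n=s+N,\qquad \eps=1-c,\qquad \eta=\frac{q-c\delta}{1-c}\ge\delta,\qquad \Delta_i=\langle\wb_0-\wb^*,\vb_i\rangle,
\]
where $\wb^*$ minimizes $L$. Thus $1/\eps$ is the memory of the momentum and $\eta$ is the effective stepsize. The mean dynamics along $\vb_i$ are given by
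\[
\begin{bmatrix}f_t(\lambda_i)\\ g_t(\lambda_i)\end{bmatrix}=\Ab_i^t\begin{bmatrix}1\\1\end{bmatrix},\qquad
\Ab_i=\begin{bmatrix}0&1-\delta\lambda_i\\-c&1+c-q\lambda_i\end{bmatrix}.
\]
The excess risk is exactly $\EE L(\overline\wb)-L(\wb^*)=\EB+\EV$, where
\begin{equation}\label{eq:decomp}
\EB=\frac12\sum_i\lambda_i\Delta_i^2F_i^2,\quad F_i=\frac1N\sum_{t=s}^{n-1}f_t(\lambda_i),\qquad
\EV=\frac12\EE\|\overline\wb-\EE\overline\wb\|_\Hb^2.
\end{equation}
The effective bias is the risk of the deterministic method, and $F_i$ has the closed form \eqref{eq:F}. It remains to determine the effective variance.

\subsection{Assumptions}

The upper bound uses the distributional assumptions of \citet{li2023}.

\begin{assumption}[Moment conditions]\label{as:upper}
We have $\Hb\succ0$, $\tr(\Hb)<\infty$ and $\EE y^2<\infty$, and $\wb^*$ exists. There are $\psi\ge1$ and $\sigma\ge0$ such that, for all PSD $\Ab$,
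\[
\EE[\xb\xb^\top\Ab\xb\xb^\top]\preceq\psi\tr(\Hb\Ab)\Hb,\qquad
\boldsymbol\Sigma:=\EE[(y-\langle\wb^*,\xb\rangle)^2\xb\xb^\top]\preceq\sigma^2\Hb.
\]
\end{assumption}

The lower bound also uses the reverse conditions, as in \citet{zou2021}.

\begin{assumption}[Reverse moment conditions]\label{as:lower}
We have $\EE[y\mid\xb]=\langle\wb^*,\xb\rangle$ and $\boldsymbol\Sigma=\sigma^2\Hb$. There is $\phi\in(0,1]$ such that $\EE[\xb\xb^\top\Ab\xb\xb^\top]-\Hb\Ab\Hb\succeq\phi\tr(\Hb\Ab)\Hb$ for all PSD $\Ab$.
\end{assumption}

Centered Gaussian features with independent centered label noise satisfy both assumptions, with $\psi=3$ and $\phi=1$.

\section{Main Results}

\subsection{Risk Bounds of ASGD in the High-Dimensional Setting}

The bounds are sums over \emph{modes}. A mode $j$ has an amplitude $a_j$, a rate $\rho_j$ at which it forgets, and a speed $\nu_j$ at which it moves. Each eigenvalue $\lambda_i$ has a \emph{main mode}, also indexed by $i$, with
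\[
a_i=1,\qquad \rho_i=\min\{\eta\lambda_i,\ \eps+\delta\lambda_i\},\qquad
\nu_i=\delta\lambda_i+\min\big\{\eta\lambda_i,\ \sqrt{\eps\eta\lambda_i},\ n\eps\eta\lambda_i\big\}.
\]
If $\delta^2\lambda_i\ge8\eps\eta$, it also has a \emph{residual mode} $j$, with
\[
a_j=\frac{q-\delta}{\delta^2\lambda_i},\qquad \rho_j=\nu_j=\rho_*:=\frac{\eps\eta}{\delta}.
\]
Sums over $i$ run over main modes, and sums over $j$ run over all modes. For a mode $j$ of the eigenvalue $\lambda_{i(j)}$, define its signal $\pi_j=a_j^2\lambda_{i(j)}\Delta_{i(j)}^2$ and its gain $G_j=a_j^2(N^{-1}\wedge\nu_j)^2$. Let
\begin{align*}
V&=\sum_jG_j\big(N+s\wedge\rho_j^{-1}\big),& Z(t)&=\sum_jG_je^{-\rho_jt},\\
J&=\sum_j\pi_j\big(s\wedge\rho_j^{-1}\big),& Q(t)&=\sum_j\pi_j\Big(1\wedge\frac1{N\rho_j}\Big)e^{-\rho_jt}.
\end{align*}
Here $V$ is the response of the output to noise of constant level, and $Q(s)$ is the initial error that remains during the window. The quantity $J$ is the error accumulated over the burn-in, and $Z(s)$ is the response to noise injected at the start. Finally, define the \emph{load}
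\[
\Lambda=\sum_i\sum_{t=1}^n\big(g_{t-1}(\lambda_i)-g_t(\lambda_i)\big)^2\asymp\sum_i\nu_i^2\big(n\wedge\rho_i^{-1}\big),
\]
where the equivalence is proved in Lemma~\ref{lem:load}.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumption~\ref{as:upper} holds and $(\psi-1)\Lambda<1$. Let $r=1/(1-(\psi-1)\Lambda)$. Then for all $s\ge0$ and $N\ge1$,
\[
\EV\lesssim r\sigma^2V+\psi r^4\Big[V\,Q\Big(\frac{s}{Cr}\Big)+J\,Z\Big(\frac{s}{Cr}\Big)\Big].
\]
The effective bias, given exactly by \eqref{eq:decomp}, satisfies
\[
\EB\lesssim\sum_j\pi_j\Big(1\wedge\frac1{N\nu_j}\Big)^2e^{-\rho_js/C}.
\]
\end{theorem}

Call a mode \emph{slow} if $\rho_j<\eps/4$ and \emph{fast} otherwise, and split $Z=Z_{\rm slow}+Z_{\rm fast}$ accordingly.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that Assumptions~\ref{as:upper} and~\ref{as:lower} hold, $c\ge1/2$ and $q\lambda_1\le1/2$. Consider the inequality
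\begin{equation}\label{eq:lower}
\EV\gtrsim\sigma^2V+\phi\big[V\,Q(Cs)+J\,Z(Cs)\big].
\end{equation}
\begin{itemize}
\item[(a)] Let $N\ge\max\{8,2/\eps\}$ and $\chi=1\wedge\phi\eps N^2Z(0)$. Then \eqref{eq:lower} holds if $s=0$ or $s\ge\eps^{-1}\log(1/\chi)$. For every $s$, it holds with $Z$ replaced by $Z_{\rm slow}+\chi Z_{\rm fast}$.
\item[(b)] For all $s\ge0$ and $N\ge1$, \eqref{eq:lower} holds if its left side is averaged uniformly over the burn-ins $s'\in\{2s,\dots,6s\}$ and the windows $N'\in\{4N,\dots,10N-1\}$.
\end{itemize}
\end{theorem}

The quantities $V$, $J$, $Q(t)$ and $Z(t)$ change only by constant factors when $(s,N)$ is replaced by such a pair $(s',N')$. Hence, as long as $r$ is bounded at these horizons, the average in (b) is bounded on both sides by expressions of the same form.

\medskip
\noindent\textbf{Parameter choice.} \citet{li2023} fix an integer $\tilde\kappa\ge1$ and require
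\begin{equation}\label{eq:li}
0<\delta\le\frac1{2\psi\tr(\Hb)},\quad \delta\le\gamma\le\frac1{2\psi\sum_{i>\tilde\kappa}\lambda_i},\quad
\beta=\frac{\delta}{\psi\tilde\kappa\gamma},\quad\alpha=\frac1{1+\beta}.
\end{equation}

\begin{proposition}\label{prop:li}
Whenever $N\eps\ge1$,
\begin{equation}\label{eq:V}
V\asymp\sum_i\min\Big\{\frac1N,\ \eta\lambda_i,\ n\eta^2\lambda_i^2\Big\},\qquad G_i\asymp\frac1{N^2}\wedge\eta^2\lambda_i^2.
\end{equation}
The choice \eqref{eq:li} implies \eqref{eq:range}, $\eta=(\gamma+\delta)/2$ and $(\psi-1)\Lambda\le7/8$, so $r\le8$. If also $N\eps\ge2$, the variance bound of Theorem~\ref{thm:upper} is at most an absolute constant times that of \citet[Theorem~4.1]{li2023}.
\end{proposition}

Their bias bound is an upper estimate of the exact expression in \eqref{eq:decomp}. So \eqref{eq:decomp} and our variance bound together are never worse than their theorem, up to a constant.

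\begin{remark}[Size of the improvement]
Take $\lambda_i=i^{-a}$ with $a>1$, fixed parameters obeying \eqref{eq:li}, $\wb_0-\wb^*=\vb_1$, and $s\ge N\to\infty$. The bound of \citet{li2023} has order $\sigma^2sN^{1/a-2}+N^{1/a-2}$. By \eqref{eq:V} and \eqref{eq:Zpower}, both of our bounds have order
\[
\sigma^2N^{1/a-1}+s^{1/a-2}.
\]
In finite dimension, their initialization term does not decay with $s$, whereas ours decays exponentially. The bias also improves in the oscillating directions. At $\delta\lambda_i=\eps$ with $\eta\ge9\delta$, the estimate \eqref{eq:Fosc} has the same exponential rate as theirs and a coefficient smaller by a factor of order at least $\eta/\delta$.
\end{remark}

\begin{remark}[In what sense the bounds match]\label{rem:sharp}
Let $\psi$, $1/\phi$ and $r$ be bounded. If $\|\wb_0-\wb^*\|_\Hb^2\lesssim\sigma^2$, then in the setting of Theorem~\ref{thm:lower}(a) we get $\EV\asymp\sigma^2V$ for every $s$. Indeed, $Q$ and $J/s$ are then $O(\sigma^2)$, and $sZ(s/C)\lesssim V$.

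In general, the rescaling of $s$ is unavoidable. Already for scalar SGD, the exponential rate depends on the kurtosis, which the assumptions do not fix \citep{zhao2026}. The averaging in (b) is also unavoidable. Appendix~\ref{app:rest} gives a resonant instance with $r\le2$ and $\EV\lesssim\sigma^2V/\sqrt N$.

Finally, let $\Lambda_\infty=\lim_{n\to\infty}\Lambda$. Under Assumption~\ref{as:lower}, the risk of $\ub_t$ diverges if $\sigma>0$ and $\phi\Lambda_\infty\ge1$ (Appendix~\ref{app:rest}). For Gaussian data, our condition on the load is therefore necessary at long horizons up to a factor of two.
\end{remark}

\subsection{Implication in the Classical Setting}

In dimension $d<\infty$, \citet{li2023} take
\begin{equation}\label{eq:classical}
\delta=\frac1{2\psi\tr(\Hb)},\quad\gamma=\sqrt{\frac{2\delta}{\psi\lambda_dd}},\quad\beta=\sqrt{\frac{\lambda_d\delta}{2\psi d}},\quad\alpha=\frac1{1+\beta}.
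\end{equation}

\begin{corollary}\label{cor:classical}
Under Assumption~\ref{as:upper} and \eqref{eq:classical}, if $N\beta\ge1$, then
\[
\EE L(\overline\wb)-L(\wb^*)\lesssim\frac{\sigma^2d}{N}+\frac{e^{-\beta s/C}}{N^2\beta^2}\big[L(\wb_0)-L(\wb^*)\big].
\]
\end{corollary}

Their corresponding bound has an additional term of order $\psi d[L(\wb_0)-L(\wb^*)]/(N^2\beta)$, which does not decay with $s$. They note that the finite-dimensional analysis of \citet{jain2018} can remove it. Here it is absent as a consequence of the general theorem, and the coefficient $1/(N\beta)^2$ is kept, at the price of an absolute constant in the exponent.

\section{Comparison between ASGD and SGD}

Two-sided bounds allow us to compare the risks themselves. Let $\mathcal E_{\rm ASGD}$ and $\mathcal E_{\rm SGD}$ be the excess risks of ASGD and of SGD with stepsize $\delta$, for the same $s$ and $N$.

\begin{theorem}\label{thm:compare}
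Let $\xb\sim\mathcal N(0,\Hb)$, let the label noise be centered and independent of $\xb$, and assume \eqref{eq:li} with $\psi=3$.
\begin{itemize}
\item[(a)] If $\wb_0=\wb^*$ and $N\ge\max\{8,2/\eps\}$, then for every $s$,
\[
\mathcal E_{\rm ASGD}\asymp\sigma^2\sum_i\min\{N^{-1},\eta\lambda_i,n\eta^2\lambda_i^2\}\gtrsim\mathcal E_{\rm SGD}.
\]
\item[(b)] Let $\sigma=0$, $\lambda_i=i^{-a}$ for all $i\ge1$ with $a>1$, and $\wb_0-\wb^*=\vb_k$. For all sufficiently large $s=N$,
\[
\frac{\mathcal E_{\rm ASGD}}{\mathcal E_{\rm SGD}}\asymp\Big(\frac\eta\delta\Big)^{1/a}\frac{\delta\lambda_k}{\min\{\eta\lambda_k,\eps+\delta\lambda_k\}},
\]
with constants depending only on $a$.
\end{itemize}
\end{theorem}

\citet{li2023} inferred the ordering in (a) from upper bounds. They also showed that the effective bias of ASGD decays faster than that of SGD when $\delta\lambda_k<\eps$. By (b), the risks cross at a different place:
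\[
\delta\lambda_k\asymp\eps\,(\delta/\eta)^{1/a}.
\]
At $\delta\lambda_k\asymp\eps$, ASGD is worse by a factor of order $(\eta/\delta)^{1/a}$. This factor is unbounded under \eqref{eq:li}, because $\gamma$ may have order $\tilde\kappa^{a-1}$. The cause is the term $JZ$: gradient noise carries the initial error into the slow directions, and these respond more strongly under momentum.

\section{Proof Sketch}

Martingale orthogonality reduces both theorems to convolution inequalities (Lemma~\ref{lem:renewal}) for the sequences
\begin{equation}\label{eq:bKW}
\begin{gathered}
b_t=\sum_i\lambda_i\Delta_i^2g_t(\lambda_i)^2,\qquad
K_t=\sum_i\big(g_{t-1}(\lambda_i)-g_t(\lambda_i)\big)^2,\\
W_t=\frac1{N^2}\sum_i\big(f_{(t-N)_+}(\lambda_i)-f_t(\lambda_i)\big)^2,
\end{gathered}
\end{equation}
with $K_0=W_0=0$. They describe the mean error, the effect of noise on later queries, and the effect of noise on the output.

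\subsection{Proof of the Upper Bound}

Each sequence is bounded by a sum of exponentials, one per mode (Lemma~\ref{lem:envelope}). The difficulty is that noise can pass through arbitrarily many modes before it reaches the output. We charge each such path to its slowest mode (Lemma~\ref{lem:feedback}). An exchange inequality between rates and speeds (Lemma~\ref{lem:exchange}) then shows that all paths together cost no more than the direct one, after a rescaling of time.

\subsection{Proof of the Lower Bound}

An oscillating sequence admits no pointwise lower bound. However, a solution of a second-order recurrence cannot be small on a whole window. Lemma~\ref{lem:window}, an elementary inequality of Tur\'an type, makes this quantitative uniformly through critical damping. We arrange each term of the variance so that it contains a sum over such a window. One term, the direct response of a fast mode, contains no such sum. We recover it from paths that pass through one more mode, which is the source of the factor $\chi$.

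\section{Conclusion}

We have determined the excess risk of tail-averaged ASGD for general spectra, up to constant factors and a constant rescaling of the burn-in. In two regimes the match is on average over comparable lengths, not pointwise. For short windows, resonance makes this necessary. For $0<s<\eps^{-1}\log(1/\chi)$, our pointwise bound loses the factor $\chi$ in one term, and we do not claim that this factor is optimal. We have not optimized the dependence on $r$.

\appendix

\section{Properties of $\Ab_i$}\label{app:A}

In this section we fix $\lambda=\lambda_i$ and drop the index $i$. Sums over $j$ run over the one or two modes of $\lambda$, and $a_*$ is the residual amplitude. Put
\[
p=c(1-\delta\lambda),\quad \zeta=\eps+\delta\lambda,\quad\omega^2=\eps\eta\lambda\le1,\quad
\nu^{(k)}=\delta\lambda+\min\{\eta\lambda,\omega,k\omega^2\},\quad h_t=f_t-f_{t+1}.
\]
Thus $\nu=\nu^{(n)}$ and $\zeta/2\le1-p\le\zeta$. All rates and speeds are at most $3/2$. We often use $\sum_{t<\ell}x^t\asymp\ell\wedge(1-x)^{-1}$ for $x\in[0,1)$.

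\subsection{Segmentation of Eigen-subspaces}

The characteristic polynomial of $\Ab_i$ is
\[
P(x)=x^2-(1+c-q\lambda)x+p=(x-c)(x-1+\delta\lambda)+(q-\delta)\lambda x.
\]
Let $x_1,x_2$ be its roots, with $|x_1|\le|x_2|$. The numbers $1-x_1$ and $1-x_2$ have sum $\eps+q\lambda$ and product $\omega^2$. By \eqref{eq:range}, the roots have nonnegative real parts. The second form of $P$ then shows that real roots lie between $c$ and $1-\delta\lambda$. In all cases $|x_2|<1$. Set
\[
\Omega=|1-x_1|,\qquad\mu=|1-x_2|,\qquad\varrho=1-|x_2|.
\]
Then
\begin{equation}\label{eq:basic}
\Omega\mu=\omega^2,\quad \varrho\le\mu\le\omega\le\Omega,\quad \zeta/2\le\Omega\le\varrho+|x_2-x_1|,\quad p\le|x_1|\le e^{-\zeta/2}.
\end{equation}
For non-real roots, the upper bound on $\Omega$ uses $\big||x_2|-x_2\big|\le|x_2-x_1|$, which holds because the real part is nonnegative.

Say that $\lambda$ has \emph{type I} if the roots are real and $\delta\lambda\le\eps$, \emph{type III} if $(\delta\lambda)^2\ge8\omega^2$, and \emph{type II} otherwise. Type III is the case in which there is a residual mode.

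\begin{lemma}\label{lem:roots}
\begin{itemize}
\item[(a)] For types I and II, $\varrho\asymp\rho$, $\mu\asymp\eta\lambda\wedge\omega$, and $\nu^{(k)}\lesssim\mu$ for all $k$. For type I, $\rho=\eta\lambda\le\mu\le2\eta\lambda$. For type II, $\rho\asymp\zeta$.
\item[(b)] For type III, the roots are real, $\Omega\in[\delta\lambda/2,\delta\lambda]$, $\rho,\nu^{(k)}\in[\delta\lambda,2\delta\lambda]$ and $\varrho=\mu\in[\rho_*,2\rho_*]$. Moreover $\eps\le\rho_*\le\delta\lambda/8$, $a_*\le\rho_*/(\delta\lambda)$, and
\[
f_t=(1+A)x_1^t-Ax_2^t,\qquad A\asymp a_*,\qquad|f_1-x_1|\asymp a_*\Omega.
\]
\item[(c)] Every slow mode is the main mode of an eigenvalue of type I.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For type I, $\Omega\in[\eps/2,\eps]$, so $\varrho=\mu=\omega^2/\Omega\in[\eta\lambda,2\eta\lambda]$. Since $\mu\le\eps$, we get $\rho=\eta\lambda\le\omega$.

For non-real roots, $\Omega=\mu=\omega\ge\zeta/2$. Hence $\eta\lambda=\omega^2/\eps\ge\omega/2\ge\zeta/4$, and $\varrho=1-\sqrt p\asymp\zeta$.

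For type II with real roots, $\eps<\delta\lambda<\sqrt8\,\omega$ and $\Omega\le\delta\lambda$. Hence $\varrho=\mu=\omega^2/\Omega\in[\delta\lambda/8,\delta\lambda]$ and $\eta\lambda\ge\delta\lambda\ge\omega$. The claims follow in each case.

(b) Here $\delta\lambda\ge8\rho_*\ge8\eps$, and the discriminant $(\eps+q\lambda)^2-4\omega^2$ is positive. This gives the range of $\Omega$, and then that of $\mu=\omega^2/\Omega$. The ranges of $\rho$ and $\nu^{(k)}$ follow from their definitions, and the bound on $a_*$ follows from $q-\delta\le\eps\eta$. The values $f_0=1$ and $f_1=1-\delta\lambda$ give $A=(\delta\lambda-\Omega)/(\Omega-\mu)$ and $f_1-x_1=\Omega-\delta\lambda$. Now use
\[
(\delta\lambda-\Omega)(\delta\lambda-\mu)=P(1-\delta\lambda)=(q-\delta)\lambda(1-\delta\lambda)
\]
together with $\delta\lambda-\mu\asymp\Omega-\mu\asymp\delta\lambda$.

(c) Residual modes are fast by (b). If $\rho<\eps/4$, then $\delta\lambda\le\eta\lambda<\eps/4$, and the discriminant is positive.
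\end{proof}

\subsection{Upper Bounds on the Powers of $\Ab_i$}

Call a real sequence $y$ a \emph{solution} if $y_{t+2}=(x_1+x_2)y_{t+1}-py_t$. Put $z=y_1-x_1y_0$ and $S_m=\sum_{k<m}x_1^kx_2^{m-1-k}$. Then $y_{t+1}-x_1y_t=zx_2^t$, and therefore
\begin{equation}\label{eq:solution}
y_{t+m}=x_1^my_t+zx_2^tS_m.
\end{equation}
We have $|S_t|\le t|x_2|^{t-1}\lesssim(t\wedge\varrho^{-1})e^{-\varrho t/2}$ and $|x_2-x_1||S_t|\le2|x_2|^t$. By \eqref{eq:basic}, these give
\begin{equation}\label{eq:S}
|S_t|\lesssim(t\wedge\Omega^{-1})e^{-\varrho t/2}.
\end{equation}
The sequence $f$ is a solution with $z=z_f:=1-x_1-\delta\lambda$, and $|z_f|\le3\Omega$. The sequence $t\mapsto f_t-f_{t+m}$ is a solution with $y_0=1-f_m$ and $z=z_f(1-x_2^m)$. The definition of $\Ab_i$ also gives
\begin{equation}\label{eq:gh}
f_{t+1}=(1-\delta\lambda)g_t,\qquad h_{t+1}=ph_t+\omega^2f_{t+1}.
\end{equation}
For type I, $f_{t+1}-x_2f_t=(\mu-\delta\lambda)x_1^t$ is nonnegative and nonincreasing in $t$. Consequently
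\begin{equation}\label{eq:positive}
f_t\ge x_2^t,\qquad f_t-f_{t+m}\ge x_2^t(1-f_m)\ge0\qquad\text{(type I)},
\end{equation}
where the last inequality holds because $h_t\ge0$ by \eqref{eq:gh}.

\begin{lemma}\label{lem:envelope}
For all $t\ge0$, and in the second bound for $t+m\le n+1$,
\begin{gather*}
f_t^2\lesssim\sum_ja_j^2e^{-\theta\rho_jt},\qquad
(f_t-f_{t+m})^2\lesssim\sum_ja_j^2(1\wedge m\nu_j)^2e^{-\theta\rho_jt},\\
F^2\lesssim\sum_ja_j^2\Big(1\wedge\frac1{N\nu_j}\Big)^2e^{-\theta\rho_js}.
\end{gather*}
\end{lemma}

\begin{proof}
For type III, all three bounds follow from the formula in Lemma~\ref{lem:roots}(b).

For types I and II, \eqref{eq:solution} and \eqref{eq:S} give $|f_t|\lesssim e^{-\theta\rho t}$ and
\begin{equation}\label{eq:hbound}
|h_t|\lesssim\big(\delta\lambda+\Omega\mu(t\wedge\Omega^{-1})\big)e^{-\theta\rho t}\lesssim\nu^{(t)}e^{-\theta\rho t}.
\end{equation}
These imply the first two bounds, and also $|F|\lesssim e^{-\theta\rho s}$. Summing $f_{t+1}-x_1f_t=z_fx_2^t$ over the window yields
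\begin{equation}\label{eq:F}
NF=\frac{f_s-f_n}{1-x_1}+\frac{z_fx_2^s(1-x_2^N)}{\omega^2},\qquad\text{where } f_t=x_1^t+z_fS_t.
\end{equation}
Thus $N|F|\lesssim e^{-\theta\rho s}/\mu\lesssim e^{-\theta\rho s}/\nu$.
\end{proof}

If $\omega\ge\eps+q\lambda$, the exact exponential rate can be kept. In this case $|x_2-x_1|^2\ge3\omega^2$ and $|z_f|^2=P(1-\delta\lambda)\le\omega^2$. Summing $f_t=2\operatorname{Re}[z_fx_2^t/(x_2-x_1)]$ gives
\begin{equation}\label{eq:Fosc}
F^2\le\frac{16\,[c(1-\delta\lambda)]^s}{3N^2\eps\eta\lambda}.
\end{equation}

\subsection{Lower Bounds on the Powers of $\Ab_i$}

A window $I=\{T,\dots,T+\ell-1\}$ is \emph{admissible} if $\ell\ge2$ and $T\wedge(2/\eps)\le10\ell$, and if either $T=0$ or $c\ge1/2$.

\begin{lemma}\label{lem:window}
For every solution $y$ and every admissible window,
\[
\sum_{t\in I}y_t^2\gtrsim y_0^2(\ell\wedge\zeta^{-1})e^{-4\zeta T}+|z|^2(\ell\wedge\Omega^{-1})^2(\ell\wedge\varrho^{-1})e^{-4\varrho T}.
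\]
\end{lemma}

\begin{proof}
Denote the left side by $Y$, and let $m=\lfloor\ell/2\rfloor\wedge\lceil1/(2\Omega)\rceil$. Each term of $S_m$ is a product of $m-1$ numbers in the unit disc, each within $\Omega$ of $1$. It is therefore within $1/2$ of $1$, so $|S_m|\ge m/2$. By \eqref{eq:solution}, $y_t^2+y_{t+m}^2\ge m^2|z|^2|x_2|^{2t}/8$. Summing over $T\le t<T+\ell-m$ gives
\begin{equation}\label{eq:w1}
Y\gtrsim|z|^2|x_2|^{2T}(\ell\wedge\Omega^{-1})^2(\ell\wedge\varrho^{-1}).
\end{equation}
Since $\Omega^{-1}\le2/\eps$, admissibility gives $t\wedge\Omega^{-1}\lesssim\ell\wedge\Omega^{-1}$ on $I$. By \eqref{eq:S} and \eqref{eq:w1}, it follows that $|x_2|^{2T}\sum_I|zS_t|^2\lesssim Y$. The identity $y_0x_1^t=y_t-zS_t$ now gives
\[
Y\gtrsim y_0^2|x_2|^{2T}\sum_{t\in I}|x_1|^{2t}\gtrsim y_0^2p^{2T}(\ell\wedge\zeta^{-1}),
\]
where the second inequality uses $1-|x_1|\le\zeta$. This proves the lemma if $T=0$. If $c\ge1/2$, use $p\ge e^{-2\zeta}$ and $|x_2|\ge e^{-2\varrho}$; the latter holds because $|x_2|\ge\sqrt p\ge1/2$.
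\end{proof}

The next lemma rules out resonance for three kinds of lag $m$:
\begin{itemize}
\item[(i)] $m=M=1$;
\item[(ii)] $m=M\ge3/(2\eps)$, where $c\ge1/2$ and $q\lambda\le1/2$;
\item[(iii)] $m$ uniform on $\{M,\dots,2M-1\}$, where $M\ge4$.
\end{itemize}

\begin{lemma}\label{lem:lag}
In each of these cases,
\[
\EE_m(1-f_m)^2\gtrsim(1\wedge M\nu^{(M-1)})^2,\qquad \EE_m|1-x_2^m|^2\gtrsim(1\wedge M\mu)^2.
\]
\end{lemma}

\begin{proof}
Case (i) holds because $1-f_1=\delta\lambda=\nu^{(0)}$. Let $m\ge2$. We first prove
\begin{equation}\label{eq:lobe}
1-f_m\gtrsim1\wedge m\nu^{(m)},\qquad|1-x_2^m|\gtrsim1\wedge m\mu
\end{equation}
when the roots are real, and when they are non-real and $m\omega\le\theta_0$ for a small absolute constant $\theta_0\le1/2$.

The second bound in \eqref{eq:lobe} is clear for real roots. For non-real roots, it follows from
\begin{equation}\label{eq:geom}
|1-x_2^m|=\omega\Big|\sum_{k<m}x_2^k\Big|\ge m\omega/2\qquad\text{if }(m-1)\omega\le1/2.
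\end{equation}
For the first bound, suppose that the roots are real and $\delta\lambda>\eps$. Then $z_f\le0$, so $f_m\le x_1^m$, and it suffices to note that $\nu^{(m)}\le3\Omega$.

In the remaining two situations, either $f_m<1/2$, and we are done, or $f_t\ge1/2$ for all $t\le m$. For type I this holds because $f$ is nonincreasing. For non-real roots it follows from $|h_t|\lesssim\omega$, which is \eqref{eq:hbound}, and the choice of $\theta_0$. In the second alternative, \eqref{eq:gh} gives $h_t\ge\delta\lambda p^t+\frac12\omega^2\sum_{k<t}p^k$ for $t<m$. Summing over $t$,
\[
1-f_m\gtrsim(\delta\lambda+m\omega^2)(m\wedge\zeta^{-1}).
\]
If $m\zeta\le2$, the right side is $\gtrsim m\nu^{(m)}$. Otherwise $\lambda$ has type I, and the right side is $\gtrsim m\eta\lambda\gtrsim m\nu^{(m)}$. This proves \eqref{eq:lobe}.

It remains to treat non-real roots $\sqrt p\,e^{\pm\mathrm i\vartheta}$. In case (ii), $\cos\vartheta\ge(c+1/2)/(2\sqrt c)\ge1/\sqrt2$. Checking $t=0$ and $t=1$ shows that
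\[
f_t=p^{t/2}\Big[\frac{\cos((t-1/2)\vartheta)}{\cos(\vartheta/2)}+\Big(\frac{\sqrt p}{c}-1\Big)\frac{\sin t\vartheta}{\sin\vartheta}\Big].
\]
Since $\sqrt p\le\sqrt p/c\le c^{-1/2}\le\sqrt2$ and $p\le c$, we have $|\sqrt p/c-1|\le1.2\log p^{-1/2}$. Let $\upsilon=m\log p^{-1/2}\ge m\eps/2\ge3/4$. Then
\[
|f_m|\le e^{-\upsilon}(1.09+1.2\upsilon)\le0.95,\qquad|x_2|^m\le e^{-3/4},
\]
which proves both claims.

In case (iii), we may assume $2M\omega>\theta_0$ by \eqref{eq:lobe}. Let $k=\lfloor M/4\rfloor\wedge\lceil1/(2\omega)\rceil$, so that $|1-x_2^k|\gtrsim1$ by \eqref{eq:geom}. We have the identities
\begin{gather*}
(1-x_2^{m+k})-x_2^k(1-x_2^m)=1-x_2^k,\\
(1-f_{m+2k})-(x_1^k+x_2^k)(1-f_{m+k})+p^k(1-f_m)=|1-x_2^k|^2.
\end{gather*}
Their coefficients have modulus at most $2$. Taking squared moduli and summing over the at least $M/2$ values $M\le m<2M-2k$ shows that both expectations are $\gtrsim1$.
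\end{proof}

We can now reverse the first two bounds of Lemma~\ref{lem:envelope} on windows.

\begin{lemma}\label{lem:reverse}
For every admissible window,
\begin{equation}\label{eq:F1}
\sum_{t\in I}f_t^2\gtrsim\sum_ja_j^2(\ell\wedge\rho_j^{-1})e^{-C\rho_jT}.
\end{equation}
If $m$ is as in (i), (ii) or (iii), and $M-1+\ell\ge n\wedge\frac1{4\eps}$, then
\begin{equation}\label{eq:F2}
\EE_m\sum_{t\in I}(f_t-f_{t+m})^2\gtrsim\sum_ja_j^2(1\wedge M\nu_j)^2(\ell\wedge\rho_j^{-1})e^{-C\rho_jT}.
\end{equation}
In both bounds, $\ell\wedge\rho_j^{-1}$ may be replaced by the smaller quantity $\ell e^{-\rho_j\ell}$.
\end{lemma}

\begin{proof}
Call the window \emph{long} if $10\ell\Omega\ge1$, so that $\ell\wedge\Omega^{-1}\asymp\Omega^{-1}$. Otherwise call it \emph{short}. For a short window, $T\le10\ell<\Omega^{-1}\le2/\zeta$, so Lemma~\ref{lem:window} reads
\begin{equation}\label{eq:short}
\sum_Iy_t^2\gtrsim\ell(y_0^2+\ell^2|z|^2).
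\end{equation}
It suffices to obtain the term of each mode separately.

\emph{Main mode in \eqref{eq:F1}.} For type I, use \eqref{eq:positive}. For types II and III, use the first term of Lemma~\ref{lem:window} and $\rho\asymp\zeta$.

\emph{Main mode in \eqref{eq:F2}.} We apply Lemmas~\ref{lem:window} and~\ref{lem:lag} with $y_0=1-f_m$ and $z=z_f(1-x_2^m)$. Suppose first that $\delta\lambda\ge\Omega/2$, which includes type III. Then $\rho\ge\zeta/4$ and $\nu\le3\delta\lambda\le3\nu^{(M-1)}$, so the first term of Lemma~\ref{lem:window} suffices.

Otherwise $|z_f|\ge\Omega/2$. For a long window, the second term suffices, because $\varrho\asymp\rho$ and $\nu\lesssim\mu$. For a short window, \eqref{eq:short} gives the lower bound $\ell X^2$, where
\[
X=(1\wedge M\nu^{(M-1)})+\ell\Omega(1\wedge M\mu).
\]
If $M\mu\le1$, the second summand is $M\ell\omega^2$, so $X\ge1\wedge M\nu^{(M-1+\ell)}$. The hypothesis on $M-1+\ell$ gives $\nu^{(M-1+\ell)}\ge\nu/4$, as required. If $M\mu>1$, then $M\ge2$ and $(M-1)\omega^2\ge\mu/2$. Hence $\nu^{(M-1)}\gtrsim\mu$ and $X\gtrsim1$.

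\emph{Residual mode.} For a long window, use the second term of Lemma~\ref{lem:window}, with $|z_f|\asymp a_*\Omega$ and $\varrho=\mu\asymp\rho_*$, and Lemma~\ref{lem:lag}. For a short window, the term of the main mode dominates, because $(\ell\wedge\rho^{-1})e^{-C\rho T}\asymp\ell$, $a_*\le1$ and $\rho_*\le\nu$.
\end{proof}

\subsection{Relations between Modes}

We restore the index $i$, and put $\tau_j=n\wedge\rho_j^{-1}$ and $\kappa_j=\nu_j^2\tau_j$. By Lemma~\ref{lem:roots}(b), and because $x^2(n\wedge x^{-1})$ increases in $x$, every mode satisfies
\[
\rho_j\le\rho_{i(j)},\qquad G_j\le G_{i(j)},\qquad\kappa_j\lesssim\kappa_{i(j)}.
\]
We also have
\begin{equation}\label{eq:speed}
\nu_j\ge\rho_j/2\qquad\text{if }n\rho_j\ge1\text{ or }n\eps\ge1.
\end{equation}
This is clear for residual modes, and for main modes with $\delta\lambda_j\ge\rho_j/2$. Otherwise $\eps\ge\rho_j/2$, $\eta\lambda_j\ge\rho_j$ and $n\eps\ge1/2$, so each entry of the minimum defining $\nu_j$ is at least $\rho_j/2$.

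\begin{lemma}\label{lem:load}
We have $\Lambda\asymp\sum_i\kappa_i\asymp\sum_j\kappa_j$.
\end{lemma}

\begin{proof}
By \eqref{eq:gh} and $0\le h_0\le g_0-g_1$, we have $\sum_{t=1}^n(g_{t-1}-g_t)^2\asymp\sum_{t=0}^nh_t^2$. Bound the last sum from above by Lemma~\ref{lem:envelope}, and from below by \eqref{eq:F2} with $m=1$, $T=0$ and $\ell=n+1$.
\end{proof}

\begin{lemma}\label{lem:exchange}
If $\rho_j<\rho_{j'}$, then $a_j^2\nu_j^2\,G_{j'}\min\{\tau_j,N+\tau_{j'}\}\lesssim G_j\,\kappa_{i(j')}$.
\end{lemma}

\begin{proof}
Suppose that $\nu_j\le1/N$. Then $G_j=a_j^2\nu_j^2$, and it suffices to show $G_{j'}(N+\tau_{j'})\lesssim\kappa_{j'}$. This is clear if $\tau_{j'}\ge N$. Otherwise $\rho_{j'}>1/N$, and \eqref{eq:speed} gives $G_{j'}(N+\tau_{j'})\le2/N\le2\rho_{j'}\le8\kappa_{j'}$.

Suppose that $\nu_j>1/N$. Then $a_j^2G_{j'}\le G_j$, and it suffices to show $\kappa_j\lesssim\kappa_{i(j')}$. If $j$ is residual, then $\rho_{j'}>\rho_*>1/N$, so $\kappa_j\le\rho_*\le4\kappa_{j'}$ by \eqref{eq:speed}. If $j$ is main, then $\rho_j<\rho_{i(j')}$, so $\lambda_j<\lambda_{i(j')}$. For main modes, $\kappa$ is the product of
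\[
\Big(\delta\sqrt\lambda+\min\{\eta\sqrt\lambda,\sqrt{\eps\eta},n\eps\eta\sqrt\lambda\}\Big)^2
\quad\text{and}\quad
n\lambda\wedge\max\Big\{\frac1\eta,\frac\lambda{\eps+\delta\lambda}\Big\},
\]
and both factors are nondecreasing in $\lambda$.
\end{proof}

\section{Effect of the Fourth Moment}

Let $U_t=\EE\|\ub_t-\wb^*\|_\Hb^2$, and define the gradient noise
\[
\boldsymbol\xi_t=(y_t-\langle\wb^*,\xb_t\rangle)\xb_t-(\xb_t\xb_t^\top-\Hb)(\ub_{t-1}-\wb^*),\qquad\xi_{t,i}=\langle\boldsymbol\xi_t,\vb_i\rangle.
\]

\begin{lemma}\label{lem:renewal}
If $\EE\xi_{t+1,i}^2\le v_t\lambda_i$ for all $t$ and $i$, then
\[
U\le b+K*v,\qquad2\,\EV\le(W*v)_{n-1}.
\]
The statement also holds with all three inequalities reversed.
\end{lemma}

\begin{proof}
Along $\vb_i$, one step multiplies the centered pair $(\wb_t-\wb^*,\ub_t-\wb^*)$ by $\Ab_i$ and adds $\xi_{t+1,i}(\delta,q)^\top$. Since $\lambda_i(\delta,q)^\top=(\mathbf I-\Ab_i)(1,1)^\top$, we obtain
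\begin{align*}
\langle\ub_t-\wb^*,\vb_i\rangle&=g_t\Delta_i+\frac1{\lambda_i}\sum_{k=1}^t(g_{t-k}-g_{t-k+1})\xi_{k,i},\\
\langle\overline\wb-\wb^*,\vb_i\rangle&=F_i\Delta_i+\frac1{N\lambda_i}\sum_{k=1}^{n-1}(f_{(s-k)_+}-f_{n-k})\xi_{k,i}.
\end{align*}
The $\xi_{k,i}$ are square-integrable martingale differences. Take second moments, multiply by $\lambda_i$ and sum over $i$. This also proves \eqref{eq:decomp}.
\end{proof}

\begin{lemma}\label{lem:centered}
Under Assumption~\ref{as:upper}, $\operatorname{Var}(\langle\xb,\ub\rangle\langle\xb,\vb\rangle)\le(\psi-1)\|\ub\|_\Hb^2\|\vb\|_\Hb^2$ for all $\ub,\vb$.
\end{lemma}

\begin{proof}
For $\ub=\vb$, take $\Ab=\ub\ub^\top$ in the assumption. In general, normalize $\|\ub\|_\Hb=\|\vb\|_\Hb=1$ and write the product as $(\langle\xb,\ub+\vb\rangle^2-\langle\xb,\ub-\vb\rangle^2)/4$. Its standard deviation is at most $\sqrt{\psi-1}\,(\|\ub+\vb\|_\Hb^2+\|\ub-\vb\|_\Hb^2)/4=\sqrt{\psi-1}$.
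\end{proof}

\begin{lemma}\label{lem:feedback}
Let $D$ be a nonnegative sequence with $D_0=0$ and $\sum_tD_t\le1-1/r$, where $r\ge1$. Suppose that $D_t\le\sum_jk_j\varsigma_je^{-\varsigma_jt}$, where $k_j\ge0$, $\varsigma_j>0$ and $\sum_jk_j\le B$ for some $B\ge1$. Then $R=\sum_{m\ge1}D^{*m}$ satisfies
\[
R_t\le4r^2\sum_jk_j\varsigma_j\exp\Big(-\frac{\varsigma_jt}{8rB}\Big).
\]
\end{lemma}

\begin{proof}
Split $D=\sum_jD^j$ with $0\le D_t^j\le k_j\varsigma_je^{-\varsigma_jt}$. Let $\theta_1=1/(8rB)$ and $\hat D^j_t=e^{\theta_1\varsigma_jt}D_t^j$. By convexity, $e^{\theta_1x}-1\le2\theta_1e^{x/2}$ for $x\ge0$. Hence
\[
\sum_{j,t}\hat D_t^j\le1-\frac1r+2\theta_1\sum_jk_j\sum_{t\ge1}\varsigma_je^{-\varsigma_jt/2}\le1-\frac1r+4\theta_1B=1-\frac1{2r}.
\]
Expand $D^{*m}_t$ into products $\prod_{l=1}^mD^{j_l}_{t_l}$ with $\sum_lt_l=t$. If the smallest rate in a product is $\varsigma_j$, at position $l$, then the product is at most
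\[
k_j\varsigma_je^{-\theta_1\varsigma_jt}\prod_{l'\ne l}\hat D_{t_{l'}}^{j_{l'}}.
\]
Summing over $l$, $j$ and the remaining indices gives
\[
D_t^{*m}\le m\Big(1-\frac1{2r}\Big)^{m-1}\sum_jk_j\varsigma_je^{-\theta_1\varsigma_jt}.
\]
The lemma follows by summing over $m$.
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:upper}}

The bias bound is the last claim of Lemma~\ref{lem:envelope}. The same lemma and \eqref{eq:gh} give, for $t\le n$,
\begin{equation}\label{eq:env}
b_t\lesssim\sum_j\pi_je^{-\theta\rho_jt},\qquad K_t\lesssim\sum_ja_j^2\nu_j^2e^{-\theta t/\tau_j},\qquad W_t\lesssim Z(\theta(t-N)_+).
\end{equation}
By linearity, the centered iterates are the sum of two runs on the same samples. One starts at $\wb^*$, and the other has no label noise. The effective variance is at most twice the sum of their effective variances, so we treat them separately.

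\medskip\noindent\emph{Step 1: the run started at $\wb^*$.}
Here $\EE\ub_t=\wb^*$, and $\ub_t$ is independent of the next sample, so the cross term in $\EE\xi_{t+1,i}^2$ vanishes. By Lemma~\ref{lem:centered}, we may apply Lemma~\ref{lem:renewal} with $v=\sigma^2+(\psi-1)U$ and $b=0$. Then $v\le\sigma^2+(\psi-1)K*v$, and induction gives $v_t\le r\sigma^2$ for $t\le n$. By \eqref{eq:env},
\begin{equation}\label{eq:noisy}
2\,\EV\le r\sigma^2\sum_{t<n}W_t\lesssim r\sigma^2V.
\end{equation}

\medskip\noindent\emph{Step 2: feedback in the noiseless run.}
Now Lemma~\ref{lem:renewal} applies with $v=(\psi-1)U$. Let $D_t=(\psi-1)K_t\mathbf 1\{t\le n\}$ and $R=\sum_{m\ge1}D^{*m}$. Iterating $U\le b+D*U$ gives $U\le b+R*b$ on $[0,n]$. Therefore
\begin{equation}\label{eq:noiseless}
2\,\EV\le(\psi-1)\big(b*(W+R*W)\big)_{n-1}.
\end{equation}
Apply Lemma~\ref{lem:feedback} with $\varsigma_j=\theta/\tau_j$ and $k_j=C(\psi-1)a_j^2\kappa_j$. By Lemma~\ref{lem:load}, $\sum_jk_j\lesssim(\psi-1)\Lambda<1$, so $B$ is an absolute constant. Thus, for some $\theta_2\le\theta$ with $\theta_2\asymp1/r$,
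\[
R_t\lesssim r^2(\psi-1)\sum_ja_j^2\nu_j^2e^{-\theta_2\rho_jt}.
\]
For $k\le n$ and any two modes $j,j'$,
\[
\sum_{t=1}^ke^{-\theta_2\rho_jt-\theta_2\rho_{j'}(k-t-N)_+}\lesssim r\min\{\tau_j,N+\tau_{j'}\}\,e^{-\theta_2(\rho_j\wedge\rho_{j'})(k-N)_+/2}.
\]
To see this, apply $t+(k-t-N)_+\ge(k-N)_+$ to half of the exponent, and sum either factor of the other half.

Multiply this inequality by $a_j^2\nu_j^2G_{j'}$. If $\rho_j\ge\rho_{j'}$, the coefficient of the exponential is $\lesssim r\kappa_jG_{j'}$. If $\rho_j<\rho_{j'}$, it is $\lesssim r\kappa_{i(j')}G_j$ by Lemma~\ref{lem:exchange}. In both cases, the gain belongs to the mode whose rate is in the exponent. Summing over all pairs and using $(\psi-1)\sum_j\kappa_j\lesssim1$ gives
\begin{equation}\label{eq:RW}
(W+R*W)_k\lesssim r^3Z(\theta_3(k-N)_+),\qquad\theta_3=\theta_2/2.
\end{equation}

\medskip\noindent\emph{Step 3: convolution with the mean error.}
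By \eqref{eq:env}, \eqref{eq:noiseless} and \eqref{eq:RW},
\[
\EV\lesssim\psi r^3\sum_{j,j'}\pi_jG_{j'}\sum_{t=0}^{n-1}e^{-\theta_3\rho_jt-\theta_3\rho_{j'}(s-1-t)_+}.
\]
The times $t\ge s$ contribute $\lesssim rNZ(0)Q(\theta_3s)\le rVQ(\theta_3s)$ to the triple sum. For a fixed pair, the sum over $t<s$ is
\[
\lesssim r\big(s\wedge\rho_j^{-1}\wedge\rho_{j'}^{-1}\big)e^{-\theta_3(\rho_j\wedge\rho_{j'})s/2}.
\]
The pairs with $\rho_j\ge\rho_{j'}$ therefore contribute $\lesssim rJZ(\theta_3s/2)$. If $\rho_j<\rho_{j'}$, then
\[
s\wedge\rho_{j'}^{-1}\le\big(N+s\wedge\rho_{j'}^{-1}\big)\Big(1\wedge\frac1{N\rho_j}\Big),
\]
so these pairs contribute $\lesssim rVQ(\theta_3s/2)$. Together with \eqref{eq:noisy}, this proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By Assumption~\ref{as:lower}, the reversed form of Lemma~\ref{lem:renewal} applies with $v=\sigma^2+\phi U$. Hence $U\ge b+\phi K*b$, and
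\begin{equation}\label{eq:split}
2\,\EV\ge\underbrace{\sum_{k=0}^{s-1}v_{s-1-k}W_{N+k}}_{\mathrm I}+\underbrace{\sum_{k=0}^{N-2}v_{s+k}W_{N-1-k}}_{\mathrm{II}}.
\end{equation}
By \eqref{eq:gh}, $g_t^2\ge f_{t+1}^2$, so sums of $b_t$ can be bounded by \eqref{eq:F1} on the window shifted by one. In particular, since $g_0=f_0$, the window $\{0,\dots,s\}$ gives
\begin{equation}\label{eq:J}
\sum_{t<s}b_t\gtrsim J.
\end{equation}

\noindent\textbf{Part (a).}
Let $\ell=\lfloor N/4\rfloor$. Then $\ell\ge2$ and $\ell\ge N/8\ge1/(4\eps)$, so every window of length at least $\ell$ is admissible.

\medskip\noindent\emph{Noise inside the window.}
For $k<\ell$, the lag $m=N-1-k\ge3N/4$ is of kind (ii). Also $(m-1)\eps\ge1$, so $\nu_i^{(m-1)}\ge\nu_i$. Lemma~\ref{lem:lag} gives $W_m\gtrsim\sum_iG_i\gtrsim Z(0)$. Hence
\begin{equation}\label{eq:II}
\mathrm{II}\gtrsim Z(0)\sum_{k<\ell}v_{s+k}\gtrsim NZ(0)\big(\sigma^2+\phi Q(Cs)\big),
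\end{equation}
where the second inequality uses $U\ge b$ and \eqref{eq:F1}.

\medskip\noindent\emph{Slow modes.}
Lemma~\ref{lem:roots}(c), \eqref{eq:positive} and Lemma~\ref{lem:lag} with $m=N$ give $W_{N+k}\gtrsim Z_{\rm slow}(8k)$. By \eqref{eq:J},
\[
\mathrm I\gtrsim\phi JZ_{\rm slow}(8s).
\]
Suppose that $s>N$. For a slow mode $j$, let $\ell_j=s\wedge\lfloor\rho_j^{-1}\rfloor\ge2/\eps$. The window $\{s-\ell_j+1,\dots,s\}$ is admissible, so \eqref{eq:F1} gives $\sum_{k<\ell_j}b_{s-1-k}\gtrsim\ell_jQ(Cs)$. Consequently
\[
\mathrm I\gtrsim\big(\sigma^2+\phi Q(Cs)\big)\sum_{j\text{ slow}}G_j(s\wedge\rho_j^{-1}).
\]
If $s\le N$ or $j$ is fast, then $s\wedge\rho_j^{-1}\le2N$, and the corresponding part of $V$ is covered by \eqref{eq:II}. In all cases, $\mathrm I+\mathrm{II}\gtrsim V(\sigma^2+\phi Q(Cs))$.

\medskip\noindent\emph{Fast modes.}
For $t<s$, apply \eqref{eq:F2} with $m=1$ and $T=s-t$. It gives
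\[
\sum_{k<\ell}K_{s-t+k}\gtrsim\sum_{j\text{ fast}}a_j^2\nu_j^2(\ell\wedge\rho_j^{-1})e^{-C\rho_js}\gtrsim\eps N^2Z_{\rm fast}(Cs),
\]
where the second inequality uses \eqref{eq:speed}, $\ell\ge1/(16\rho_j)$ and $a_j^2\ge N^2G_j$. Insert $v\ge\phi^2K*b$ into the first inequality of \eqref{eq:II} and use \eqref{eq:J}. This yields
\[
\mathrm{II}\gtrsim\phi^2\eps N^2Z(0)\,JZ_{\rm fast}(Cs)\ge\phi\chi JZ_{\rm fast}(Cs).
\]
The claim for general $s$ follows. If $s=0$, then $J=0$. If $s\ge\eps^{-1}\log(1/\chi)$, then $\chi\ge e^{-4\rho_js}$ for every fast mode, so $\chi Z_{\rm fast}(Cs)\ge Z_{\rm fast}((C+4)s)$. In both cases we obtain \eqref{eq:lower}.

\medskip\noindent\textbf{Part (b).}
Apply \eqref{eq:split} at $(s',N')$, and let $\EE'$ denote the average. The sequences $b$ and $v$ do not depend on $(s',N')$. The quantities $\nu_j,G_j,V,J,Q,Z$ keep their values at $(s,N)$.

\medskip\noindent\emph{Noise inside the window.}
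For each $k<2N$, the lag $N'-1-k$ takes every value in $[4N,8N)$ with probability $1/(6N)$. Lemma~\ref{lem:lag}, case (iii), gives
\[
\EE'W_{N'-1-k}\gtrsim Z_0:=\sum_i\big(N^{-1}\wedge\nu_i^{(N)}\big)^2.
\]
Moreover, $\EE'\sum_{k<2N}b_{s'+k}\gtrsim NQ(Cs)$. If $s\le N$, this follows from \eqref{eq:F1} applied to the sum over $k$, for each $s'$. If $s>N$, it follows from \eqref{eq:F1} applied to the average over $s'$, for each $k$. All of these windows have $T\le10\ell$. Since $s'$ and $N'$ are independent,
\begin{equation}\label{eq:IIavg}
\EE'\,\mathrm{II}\gtrsim NZ_0\big(\sigma^2+\phi Q(Cs)\big).
\end{equation}

\medskip\noindent\emph{Noise in the burn-in.}
Let $V_1=\sum_jG_j(s\wedge\rho_j^{-1})$ and $\overline W_k=\EE'W_{N'+k}$. For $s\ge1$, apply \eqref{eq:F2}, case (iii) with $M=4N$, and \eqref{eq:F1} to windows of length $2s$:
\[
\sum_{k<2s}\overline W_k\gtrsim V_1,\qquad\sum_{2s\le k<4s}\overline W_k\gtrsim sZ(Cs),\qquad\sum_{2s\le t<4s}b_t\gtrsim sQ(Cs).
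\]
The average $\EE'\,\mathrm I$ is $(4s+1)^{-1}$ times the sum of $v_t\overline W_k$ over all $t,k\ge0$ with $2s\le t+k+1\le6s$. This region contains both $[0,2s)\times[2s,4s)$ and $[2s,4s)\times[0,2s)$. Together with \eqref{eq:J}, this gives
\begin{equation}\label{eq:Iavg}
\EE'\,\mathrm I\gtrsim V_1\big(\sigma^2+\phi Q(Cs)\big)+\phi JZ(Cs),
\end{equation}
which is trivially true for $s=0$ as well.

It remains to check that $V=NZ(0)+V_1\lesssim NZ_0+V_1$. If $s\le N$, then $\nu_i\le2\nu_i^{(N)}$. Suppose that $s>N$ and $N^{-1}\wedge\nu_i^{(N)}<N^{-1}\wedge\nu_i$. Then $N\eps<1$ and $N\delta\lambda_i<1$, so $\rho_i<2/N$. Hence $NG_i\le2G_i(s\wedge\rho_i^{-1})$, which is covered by $V_1$. Adding \eqref{eq:IIavg} and \eqref{eq:Iavg} completes the proof.\qed

\section{Parameter Choice}

\begin{proof}[Proof of Proposition~\ref{prop:li}]
Let $N\eps\ge1$. Then $\eta\lambda_i\wedge\eps\le\nu_i\le2\eta\lambda_i$, which gives the estimate of $G_i$. If $\eta\lambda_i\ge1/N$, all rates of $\lambda_i$ are at least $1/N$, and its modes contribute $\asymp1/N$ to $V$. Otherwise $\lambda_i$ has only a main mode, with $\rho_i=\eta\lambda_i$, and it contributes $\asymp\eta\lambda_i\wedge n\eta^2\lambda_i^2$. This proves \eqref{eq:V}.

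\medskip\noindent\emph{The load.}
Under \eqref{eq:li}, $\eps=2\alpha\beta\in(0,1]$ and $q-\delta=\alpha\beta(\gamma-\delta)\le\delta/(\psi\tilde\kappa)$. These give \eqref{eq:range} and $\eta=(\gamma+\delta)/2$.

The sequence $g_t-g_{t+1}$ has generating function $\lambda(q-c\delta x)/(1-(1+c-q\lambda)x+px^2)$. We use the variance formula for a stable ARMA$(2,1)$ filter: the squared coefficients of $(e_0+e_1x)/(1-e_2x+px^2)$ sum to
\[
\frac1{2(1-p)}\Big[\frac{(e_0+e_1)^2}{1+p-e_2}+\frac{(e_0-e_1)^2}{1+p+e_2}\Big].
\]
With $\bar q_i=(q+c\delta)\lambda_i$, this yields
\[
\Lambda_\infty=\sum_i\frac{(1+c)(q-c\delta)\lambda_i+c\delta\lambda_i\bar q_i}{(1-c+c\delta\lambda_i)(2+2c-\bar q_i)}=\sum_i\frac{l_i}{1-l_i},\qquad
l_i=\frac{\delta\lambda_i}2+\frac{(1+c)(q-\delta)\lambda_i}{2(1-c^2+c\bar q_i)}.
\]
The numbers $l_i$ appear in \citet{jain2018}, and we bound them as \citet{li2023} do. Since $1-c^2+c\bar q_i\ge(1+c)\max\{\eps,\delta\lambda_i\}$, the second summand of $l_i$ is at most $\min\{\gamma\lambda_i/4,1/(2\psi\tilde\kappa)\}$. Hence $l=\sum_il_i$ satisfies $\psi l\le\frac14+\frac12+\frac18$, and
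\[
(\psi-1)\Lambda\le\frac{(\psi-1)l}{1-l}\le\psi l\le\frac78.
\]

\medskip\noindent\emph{Comparison of the bounds.}
Let $k^*=\max\{k:\lambda_k\ge1/(2\eta N)\}$. Up to absolute constants, the variance bound of \citet{li2023} is
\[
\sigma^2\Big[\frac{k^*}N+n\eta^2\sum_{i>k^*}\lambda_i^2\Big]+\psi\Big[\frac{k^*}{N^2}+\eta^2\sum_{i>k^*}\lambda_i^2\Big]\sum_i\lambda_i\Delta_i^2T_i.
\]
Here $T_i=1/(\delta\lambda_i)$ if $\delta\lambda_i\ge\eps$, and $T_i=1/\eps$ if $\delta\lambda_i<\eps$ and the roots are non-real. For the remaining eigenvalues, which have type I, $T_i$ is either $1/(\eta\lambda_i)$ or $n$.

By \eqref{eq:V}, the first bracket is $\gtrsim V$ and the second is $\asymp Z(0)$. By Lemma~\ref{lem:roots}, $a_j^2\tau_j\lesssim T_{i(j)}$ for every mode, so the last sum is $\gtrsim J_n:=\sum_j\pi_j\tau_j$. On the other hand, $J\le J_n$, $V\le nZ(0)$, and
\[
nQ(s/C)\le\sum_j\pi_j\big(N\wedge\rho_j^{-1}+se^{-\rho_js/C}\big)\lesssim J_n.
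\]
Therefore $VQ(s/C)+JZ(s/C)\lesssim Z(0)J_n$, as required.
\end{proof}

\section{Proofs for the Classical Setting and the Comparisons}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
The choice \eqref{eq:classical} satisfies \eqref{eq:li} with $\tilde\kappa=d$, so $r\le8$. Since $\eta\lambda_d\ge\gamma\lambda_d/2=\beta$ and $\eps\ge\beta$, all rates are at least $\beta$. By \eqref{eq:speed}, all speeds are at least $\beta/2$. With $E_0=L(\wb_0)-L(\wb^*)$, we get
\[
V\lesssim\frac dN,\qquad Z(t)\lesssim\frac{de^{-\beta t}}{N^2},\qquad J\lesssim\frac{E_0}\beta,\qquad Q(t)\lesssim\frac{E_0e^{-\beta t}}{N\beta}.
\]
Substitute these into Theorem~\ref{thm:upper}, and use $\psi d\beta=\sqrt{\psi d\lambda_d\delta/2}\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
With $\psi=3$, \eqref{eq:li} gives $\beta\le1/3$, so $c\ge1/2$. It also gives $q\lambda_1\le1/3$ and $r\le8$. We represent SGD by the same $c$ and $q=\delta$. Then its effective stepsize is $\delta$, and $l_i=\delta\lambda_i/2$ again gives $r\le8$. Theorems~\ref{thm:upper} and~\ref{thm:lower}(a) thus apply to both methods. Part (a) follows from \eqref{eq:V}, whose expression for $V$ is nondecreasing in $\eta$.

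For (b), let $s=N\to\infty$. The effective bias and $Q(s/C)$ are exponentially small, and $V\lesssim\eta\tr(\Hb)$. For large $s$, Lemma~\ref{lem:roots}(b) gives $J\asymp\lambda_k/\rho_k$. All but finitely many modes are slow main modes with $\rho_i=\eta\lambda_i$, and the others contribute exponentially little to $Z$. For $t\gtrsim N$ and large $N$, we therefore have
\begin{equation}\label{eq:Zpower}
Z(t)\asymp Z_{\rm slow}(t)\asymp\sum_i(N^{-1}\wedge\eta i^{-a})^2e^{-\eta ti^{-a}}\asymp\frac{(\eta t)^{1/a}}{t^2},
\end{equation}
with constants depending on $a$. For the upper estimate, split the sum at $i=(\eta t)^{1/a}$ and use $x^2e^{-x}\le1\wedge x^2$. For the lower estimate, keep the indices with $\eta i^{-a}\le1/\max\{t,N\}$. It follows that
\[
\mathcal E_{\rm ASGD}\asymp\frac{\lambda_k}{\rho_k}\cdot\frac{(\eta N)^{1/a}}{N^2},\qquad\mathcal E_{\rm SGD}\asymp\frac1\delta\cdot\frac{(\delta N)^{1/a}}{N^2}.\qedhere
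\]
\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem:sharp}]
\emph{Resonance.} Take scalar Gaussian data with $\lambda=1$ and $\wb_0=\wb^*$. For large $N$, let
\[
\delta=0,\qquad\eps=N^{-3/2},\qquad q=1+c-2\sqrt c\cos(2\pi/N)\asymp N^{-2},\qquad s=N^2.
\]
Then $\rho=\eps$ and $\nu\asymp1/N$, so $V\asymp\Lambda\asymp N^{-1/2}$ and $r\le2$. The roots are $\sqrt c\,e^{\pm2\pi\mathrm i/N}$, so $f_{t+N}=c^{N/2}f_t$. Hence $W_{N+t}\le\eps^2f_t^2\lesssim\eps^2e^{-\theta\eps t}$, while $W_t\lesssim N^{-2}$ for $t\le N$. The first inequality in \eqref{eq:noisy} gives $\EV\lesssim\sigma^2/N\asymp\sigma^2V/\sqrt N$.

\medskip\noindent\emph{Instability.} Under Assumption~\ref{as:lower}, the sequence $v=\sigma^2+\phi U$ satisfies $v\ge\sigma^2+\phi K*v$. So $v_\infty=\liminf_tv_t$ satisfies $v_\infty\ge\sigma^2+\phi\Lambda_\infty v_\infty$. If $\sigma>0$ and $\phi\Lambda_\infty\ge1$, this forces $v_\infty=\infty$.
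\end{proof}

\end{document}
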